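# Calibrating Likelihood Ratio Prediction Regions Beyond Regular Models

Claude

*Autonomous unpublished manuscript*

**Prediction regions are often needed for models with thresholds, mixture components, many parameters, or an unknown shape. Tian, Nordman and Meeker (2021) build such regions from a likelihood ratio (LR) and justify their bootstrap calibration asymptotically, for a fixed regular model. We prove a finite-sample version of their theorem for general models. With $n$ observations and $m$ future ones, the error is at most a universal constant times $\{m(1+K)/n\}^{1/3}$, where $K$ is at most twice the minimax regret of the model. A second explicit term appears when the full model of the LR keeps a parameter common to the data and the predictand. Differentiability, identifiability and consistency of the estimators are not assumed. The result covers $o(n)$ parameters and the class of all univariate log-concave densities. The exponent $1/3$ is sharp, and no prediction method approaches the oracle region faster in the worst case. For models with an integrable envelope, sublinear regret is necessary and sufficient for the limit theorem to hold whichever single density is added to the model.**

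## 1 Introduction

### 1.1 Background

Let $\boldsymbol X_n=(X_1,\dots,X_n)$ be an iid sample from a density $f(\cdot;\theta)$. The predictand $Y=(Y_1,\dots,Y_m)$ consists of $m$ further independent observations. A region $\mathcal P(\boldsymbol X_n)$ has conditional coverage probability $\Pr_\theta[Y\in\mathcal P(\boldsymbol X_n)\mid\boldsymbol X_n]$, whose expectation is the coverage probability. Both should be near a nominal level $1-\alpha$. The region should also be near the oracle region, which is the one we would use if $\theta$ were known.

Tian, Nordman and Meeker (2021), hereafter TNM, obtain a region by inverting an LR test that the data and the predictand have the same parameter. Their main general result, Theorem 2, concerns $m=1$. It identifies the limit law of the log-LR statistic and shows that the parametric bootstrap is consistent. It assumes a fixed finite dimension, a twice differentiable log-density, and moment conditions on the derivatives. It also assumes that the maximum likelihood (ML) estimators are consistent for both real and bootstrap data. It gives no rate.

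### 1.2 Related Literature

Prediction by inverting a test goes back to Cox (1975). In smooth models of fixed dimension, bootstrap calibration gives coverage error $O(n^{-2})$, and iteration gives higher powers (Beran 1990, 1992; Hall, Peng and Tajvidi 1999). Chatterjee, Lahiri and Li (2008) let the dimension grow in normal linear mixed models. These results rest on expansions; Tian, Nordman and Meeker (2022) give a review.

Conformal prediction uses ranks instead of the bootstrap and guarantees coverage in finite samples (Vovk, Gammerman and Shafer 2005). Its efficiency is studied by Lei, Robins and Wasserman (2013), Eck and Crawford (2019), Hoff (2023), and Tibshirani, Barber and Ramdas (2026).

We measure the size of a model by a conditional form of the integral of Shtarkov (1987). Such conditional forms are described by Grünwald (2007). Estimation error has been bounded through bracketing entropy by Wong and Shen (1995), and through Shtarkov-type integrals by Grünwald and Mehta (2019). Our auxiliary Lemma 1 is a likelihood inequality of this kind, proved in the form that we need. The passage from a squared error to a cube root is familiar from classification and level set estimation (Audibert and Tsybakov 2007; Rigollet and Vert 2009).

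### 1.3 Motivations

The LR method is meant for problems without an obvious pivotal quantity, and many such problems are not regular. A bound on estimation error does not by itself extend the theory to them. The LR evaluates at $Y$ a density that was fitted using $Y$. A fit can be close to the truth in Hellinger distance and still be far from it at the points used in fitting. We control the fit at those points directly, which leads to the sharp worst-case rate for the method.

### 1.4 Overview

Section 2 describes the method and the quantities in our bound. Section 3 states the main theorem and gives examples. Section 4 shows in what sense the condition and the rate are best possible. Section 5 compares the result with those for other methods, and Section 6 concludes. Proofs are in the supplementary material, which follows the references.

## 2 The Method and the Size of a Model

### 2.1 Prediction Regions from the LR

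The sample space $\mathcal X$ is standard Borel, and densities are taken with respect to a $\sigma$-finite measure. The parameter set $\Theta$ is arbitrary and may depend on $n$. For a vector $z$, we write $f(z;\theta)$ for the product density.

The reduced model gives $\boldsymbol X_n$ and $Y$ the same parameter. The full model lets the density of $Y$ range over a family that contains $f(\cdot;\theta)$, where $\theta$ is the parameter of the data. Let $g(y;\theta)<\infty$ be the pointwise supremum of that family. TNM form the family by freeing one component of $\theta$. Two cases will recur.

- If all of $\theta$ is freed, then $g(y;\theta)=\sup_\vartheta f(y;\vartheta)$, and we say that there is *no common parameter*. This is the case in TNM whenever $\theta$ is scalar.
- If $m=1$ and the *location is freed*, then $g(y;\theta)=\|f(\cdot;\theta)\|_\infty$.

The log-LR statistic, and the limit found by TNM, are
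$$
T_n(\boldsymbol X_n,Y)=-2\log\frac{\sup_\vartheta f(\boldsymbol X_n;\vartheta)f(Y;\vartheta)}{\sup_\vartheta f(\boldsymbol X_n;\vartheta)g(Y;\vartheta)},
\qquad
T_\theta(Y)=-2\log\frac{f(Y;\theta)}{g(Y;\theta)} .
$$
Set $T_n=0$ if its denominator is infinite. Let $H_{n,\theta}$ and $H_\theta$ be the distribution functions of the two statistics under $\theta$.

Let $\widehat\theta$ be the ML estimator from $\boldsymbol X_n$, or any estimator whose log-likelihood is within 1 of the supremum. Let $\lambda^*$ and $\lambda_\theta$ be the $1-\alpha$ quantiles of $H_{n,\widehat\theta}$ and $H_\theta$. The bootstrap region of TNM and the oracle region are
$$
\mathcal P_n=\{y:T_n(\boldsymbol X_n,y)\le\lambda^*\},\qquad
\mathcal O_\theta=\{y:T_\theta(y)\le\lambda_\theta\}.
$$

We adopt the usual measurability conventions. Functions of $\widehat\theta$ are taken to be measurable. Every pair $(f(\cdot;\theta),g(\cdot;\theta))$ is assumed to be a pointwise limit of pairs indexed by one countable subset of $\Theta$. The letters $C$ and $c$ denote positive constants, which are universal unless stated otherwise.

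### 2.2 Measuring the Size of a Model

Let $k=\lceil n/2\rceil$, and let $w(\vartheta)=f(\boldsymbol X_k;\vartheta)/f(\boldsymbol X_k;\theta)$ be the likelihood ratio for half of the sample. Define
$$
K_n(\theta)=\mathrm E_\theta\log\int_{\mathcal X^n}\sup_\vartheta\,\{w(\vartheta)f(z;\vartheta)\}\,dz,
\qquad
\kappa_n=\log\int_{\mathcal X^n}\sup_\vartheta f(z;\vartheta)\,dz .
$$
The number $\kappa_n$ is the minimax regret. It is nondecreasing and subadditive in $n$, so Jensen's inequality gives
$$
K_n(\theta)\le\kappa_{n+k}\le2\kappa_n. \tag{1}
$$
The weight $w$ keeps $K_n$ finite in many noncompact models where $\kappa_n=\infty$. Neither quantity increases when we pass to a submodel.

Suppose that the model is a union of $J$ submodels, each having an envelope with integral at most $e^t$. Bounding a maximum by a sum gives the standard estimate
$$
\kappa_n\le\log J+nt. \tag{2}
$$

Two more quantities matter only when there is a common parameter. Put
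$$
h^2(\vartheta,\theta)=\int_{\mathcal X}\big(\sqrt{f(x;\vartheta)}-\sqrt{f(x;\theta)}\big)^2dx,
\qquad
\gamma(\vartheta)=\log\frac{g(Y;\vartheta)}{g(Y;\theta)} .
$$
Choose any $s\ge2$ and, with $0/0=0$, define
$$
B(\theta)=\mathrm E_\theta\sup_\vartheta\frac{\min\{1,|\gamma(\vartheta)|\}^s}{m\,h^2(\vartheta,\theta)},
\qquad
M_n(\theta)=\mathrm E_\theta\sup_\vartheta\{\log w(\vartheta)+\gamma(\vartheta)\}.
$$
Thus $B$ is a Hölder constant for $\log g$. It takes the place of the assumption in TNM that $g$ has a dominated derivative. The quantity $M_n$ is an expected log-likelihood ratio in the full model. Our error bound is
$$
\varepsilon_n(\theta)=\min\left\{1,\ \left[\frac{m(1+K_n)}n\right]^{1/3}+\left[\frac{Bm(1+K_n+M_n)}n\right]^{1/(s+1)}\right\}. \tag{3}
$$
With no common parameter, $B=0$ and the last term is absent.

## 3 General Results

Write $d_L$ for the Lévy distance and $\triangle$ for symmetric difference. Let
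$$
\bar\varepsilon_n=\varepsilon_n(\theta)+\mathrm E_\theta\,\varepsilon_n(\widehat\theta)\le2\sup_\vartheta\varepsilon_n(\vartheta).
$$

**Theorem 1.** *There is a universal constant $C$ such that the following hold for every model, all $n,m\ge1$, and every $\theta\in\Theta$.*

*(i) The log-LR statistic satisfies*
$$\Pr\nolimits_\theta\big[\,|T_n-T_\theta(Y)|>C\varepsilon_n(\theta)\big]\le C\varepsilon_n(\theta).$$

*(ii) The bootstrap satisfies $\mathrm E_\theta\,d_L(H_{n,\widehat\theta},H_{n,\theta})\le C\bar\varepsilon_n$. If $H_\theta$ is $L$-Lipschitz, then*
$$\mathrm E_\theta\sup_t|H_{n,\widehat\theta}(t)-H_{n,\theta}(t)|\le C(1+L)\bar\varepsilon_n .$$

*(iii) Let $0<\rho\le\min(\alpha,1-\alpha)$. Suppose that $H_\theta$ is $L$-Lipschitz after its values are clipped to $[1-\alpha-\rho,\,1-\alpha+\rho]$. Then*
$$
\mathrm E_\theta\big|\Pr\nolimits_\theta(Y\in\mathcal P_n\mid\boldsymbol X_n)-(1-\alpha)\big|
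\le\Pr\nolimits_\theta(Y\in\mathcal P_n\triangle\mathcal O_\theta)
\le\frac{C(1+L)}{\rho}\,\bar\varepsilon_n .
$$

The proof is in Sections A.1 and A.2. For a fixed model with $m=1$, continuous $H_\theta$ and $\bar\varepsilon_n\to0$, parts (i) and (ii) give both conclusions of Theorem 2 of TNM.

**Remark 1.** TNM assume consistency outright, so their conditions need not make $K_n$ finite. Under that assumption a shorter argument applies. Let $\widehat\theta_R$ and $\widehat\theta_F$ maximize the numerator and the denominator of the LR. Substituting each into the other supremum gives
$$T_{\widehat\theta_R}(Y)\le T_n\le T_{\widehat\theta_F}(Y).$$
Suppose that these estimators and $\widehat\theta$ are consistent for real and bootstrap data, and that $H_\theta$ is continuous. By Scheffé's lemma, the conclusions of TNM then need only continuity of $f(y;\cdot)$ and $g(y;\cdot)$ at $\theta$ for almost every $y$.

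**Remark 2.** TNM obtain one-sided bounds by attaching a sign to $T_n$. Suppose that $Y$ is real and that $T_n(\boldsymbol x,\cdot)$ and $T_\theta(\cdot)$ each decrease and then increase. Their signs can differ only between the two turning points, where the functions move in opposite directions. On the part of that interval where $|T_n-T_\theta|\le\delta$, the function $T_\theta$ therefore varies by at most $2\delta$. So the signs differ with probability at most
$$\Pr(|T_n-T_\theta|>\delta)+\sup_t\Pr(t\le T_\theta\le t+2\delta).$$
The coupling in Section A.2 gives the same comparison for the bootstrap statistic. In a fixed model with continuous $H_\theta$ and $\bar\varepsilon_n\to0$, the one-sided bounds are thus asymptotically correct.

We now evaluate the bound in three settings.

**Constrained Normal Means**: For $\mathrm{Norm}(\mu,I_d)$ with $\mu\in\mathbb R^d$, a Gaussian integral gives
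$$K_n=\tfrac d2\{1+\log(1+n/k)\}\le\tfrac d2(1+\log3).$$
The upper bound persists when $\mu$ is restricted to any subset of $\mathbb R^d$, although the LR is then usually not pivotal. With no common parameter, $\varepsilon_n\le C(md/n)^{1/3}$ at every point, including boundary and singular points.

**Nonsmooth Families of Growing Dimension**: Let $m=1$, and let $\Theta$ lie in the unit ball of a norm on $\mathbb R^d$, where $d\le n$. Suppose that, for fixed $b,\beta>0$ and all $\theta$,
$$\int\sup_{\|\vartheta-\theta\|\le t}f(x;\vartheta)\,dx\le1+bt^\beta,\qquad0<t\le1 .$$
This allows jumps at unknown places and mixtures with redundant components. Cover $\Theta$ by at most $(3/t)^d$ balls of radius $t=(d/n)^{1/\beta}$. Then (1) and (2) give
$$K_n\le d\{\log3+\beta^{-1}\log(n/d)+2b\}.$$
With no common parameter, $\varepsilon_n\to0$ uniformly as soon as $d=o(n)$.

The same is true with the location freed, provided that the densities are uniformly Lipschitz on $\mathbb R$ and their maxima are bounded away from zero. Such densities are uniformly bounded. If two of them differ by $t$ at a point, they differ by at least $t/2$ on an interval whose length is a fixed multiple of $t$. Hence $\gamma$ and $|\gamma|^3/h^2$ are bounded. So $B$ is bounded for $s=3$, and $M_n\le K_n+O(1)$.

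**Log-Concave Distributions**: Here the parameter set is infinite-dimensional and noncompact.

**Corollary 1.** *Let the model be any family of upper semicontinuous log-concave densities on $\mathbb R$, possibly all of them. Let $m=1$, free the location, and take $s=3$. Then $\sup_\theta\varepsilon_n(\theta)\le Cn^{-1/6}$. The hypothesis of Theorem 1(iii) holds for some $L$ and $\rho$ whenever the set of modes of $f(\cdot;\theta)$ has probability less than $1-\alpha$.*

The proof is in Section A.3. Taking logarithms of the observations does not change the LR. The corollary therefore covers the gamma and generalized gamma examples of TNM, with one bound on $\varepsilon_n$ for their entire parameter spaces.

## 4 Sharpness Results

### 4.1 When the Limit Theorem Holds

Adding one density to a model increases $\kappa_n$ by at most $\log2$. So the sufficient condition $\kappa_n=o(n)$ is unaffected by such an addition. Among models with an integrable envelope, it is the weakest sufficient condition with this property.

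**Theorem 2.** *Let $m=1$ and $\kappa_1<\infty$. For a density $p$, let $\mathcal F_p$ be the model with $p$ added, and form the LR in $\mathcal F_p$ with no common parameter. The following are equivalent.*

*(a) $\kappa_n/n\to0$.*

*(b) For every density $p$, in the model $\mathcal F_p$, $T_n$ converges in distribution to $T_p(Y)$ under $p$.*

*(c) For every density $p$, the convergence in (b) holds and $d_L(H_{n,\widehat\theta},H_{n,p})\to0$ in probability under $p$.*

The proof is in Section A.4.

### 4.2 The Cube-Root Rate

**Theorem 3.** *Fix $\alpha\in(0,1)$, let $m=1$, and use no common parameter. There is $c=c(\alpha)>0$ with the following property. For all integers $1\le d\le cn$, there are a finite model with $\sup_\theta K_n(\theta)\le d+1$ and a subset $\Theta_0$ on which $H_\theta$ is 1-Lipschitz, such that the following hold with $\delta=(d/n)^{1/3}$.*

*(i) At some $\theta\in\Theta_0$, with $\widehat\theta$ the ML estimator,*
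$$
\Pr\nolimits_\theta(|T_n-T_\theta|>c\delta)\ge c\delta,\qquad
\mathrm E_\theta\,d_L(H_{n,\widehat\theta},H_{n,\theta})\ge c\delta,\qquad
\Pr\nolimits_\theta(Y\in\mathcal P_n)\le1-\alpha-c\delta .
$$

*(ii) Every prediction region $\mathcal P(\boldsymbol X_n)$ satisfies $\max_{\theta\in\Theta_0}\Pr_\theta(Y\in\mathcal P\triangle\mathcal O_\theta)\ge c\delta$.*

The proof is in Section A.5. For these models Theorem 1 gives upper bounds of order $\delta$, so all three of its parts are sharp. Taking $d$ proportional to $n$ shows that the coverage error need not vanish when $K_n$ is of order $n$. The proof also shows that Theorem 1(i) is sharp for general $m$.

## 5 Comparison with Other Calibration Methods

In a smooth model of fixed dimension, the expansions cited in Section 1.2 give smaller coverage errors than (3). By Theorem 3, such rates cannot hold for the LR bootstrap uniformly over models, even when $K_n$ is bounded.

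Other calibrations can have better coverage in the worst case. Conformal regions never undercover. One can also hold the data fixed and resample only $Y$ from the fitted model. That region has fitted probability at least $1-\alpha$, so by Lemma 1 its undercoverage is at most $\sqrt m\,\mathrm E\,h(\widehat\theta,\theta)\le C\{m(1+K_n)/n\}^{1/2}$.

Theorem 3(ii), however, applies to these methods and to every iterated bootstrap. For $m=1$ and no common parameter, the region of TNM is a minimax rate-optimal estimator of the oracle region, over models of a given size and parameters with Lipschitz $H_\theta$.

## 6 Concluding Remarks

The validity of the LR bootstrap is governed by the size of the model and, when there is a common parameter, by a modulus of continuity for $g$. Three questions remain open. (a) We have not shown that the last term of (3) is sharp, and we do not claim that the exponent $1/6$ in Corollary 1 is optimal. (b) The bound is uninformative when $m$ is comparable to $n$, a case that Theorem 3 of TNM treats for regular scalar models. (c) The proofs use exchangeability, so fixed regressors and dependent data need another argument.

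# Supplementary Material

## A Proofs

### A.1 Three Lemmas

Fix $\theta$ and omit it from $\mathrm E$, $\Pr$, $K=K_n(\theta)$, $M=M_n(\theta)$ and $B$. Assume that $K<\infty$ and $1\le m\le n/2$. Put $l=n-k$ and $p=f(\cdot;\theta)$, and note that $n/3\le l\le n/2$. Let
$$\ell_X(\vartheta)=\log\frac{f(\boldsymbol X_n;\vartheta)}{f(\boldsymbol X_n;\theta)},\qquad
\ell_Y(\vartheta)=\log\frac{f(Y;\vartheta)}{f(Y;\theta)}.$$

For $z\in\mathcal X^j$, let $S_j(z)=\sup_\vartheta w(\vartheta)f(z;\vartheta)$ and $N_j=\int S_j$. Both depend on $\boldsymbol X_k$. Integrating out one coordinate shows that $1\le N_0\le N_1\le\cdots$. Hence $\mathrm E\log N_j\le K$ for $j\le n$, and this remains true in every submodel containing $\theta$. We use repeatedly that $\mathrm E e^F\le1$ implies $\mathrm EF\le0$.

The squared Hellinger distance between the laws of $Y$ under $\vartheta$ and $\theta$ is at most $mh^2(\vartheta,\theta)$. Markov's inequality for $(e^{\ell_Y/2}-1)^2$ therefore gives, for fixed $\vartheta$ and $0<\delta\le1$,
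$$\Pr(|\ell_Y(\vartheta)|>\delta)\le7mh^2(\vartheta,\theta)/\delta^2. \tag{4}$$

The proof of the first lemma combines three known devices. They are the swapping argument of Vapnik and Chervonenkis (1971), the chain rule argument of Yang and Barron (1999), and the bounded test function $(q-p)/(q+p)$ (cf. Suresh 2021).

**Lemma 1.** *Let $c_0=1/900$ and $V=\sup_\vartheta\{\ell_X(\vartheta)+c_0nh^2(\vartheta,\theta)\}$. Then $V\ge0$ and $\mathrm EV\le2K$.*

*Proof.* Taking $\vartheta=\theta$ shows that $V\ge0$. By the measurability convention, Scheffé's lemma and monotone convergence, we may assume that $\Theta$ is finite.

Let $\vartheta^*$ attain $V$, with ties broken by a fixed ordering. It is a symmetric function of the data, so the $n$ summands of $\ell_X(\vartheta^*)$ are identically distributed. They are integrable, because their positive parts are integrable and their sum is at least $-2c_0n$. Put
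$$\mu=\mathrm E\,\ell_X(\vartheta^*),\qquad K'=K-\mathrm E\log w(\vartheta^*)=K-(k/n)\mu .$$

Write $U_i=X_{k+i}$ for $1\le i\le l$. Given the data, draw $Z_1,\dots,Z_l$ independently from $r=f(\cdot;\vartheta^*)$. Let $q_i$ be the conditional density of the $i$th coordinate under $S_l/N_l$, given that the earlier coordinates equal $Z_1,\dots,Z_{i-1}$. Take $q_i=p$ where this is undefined. With $a=1/16$, define
$$
\phi_i=\frac{q_i-p}{q_i+p},\qquad
\tau_i=\int\frac{(q_i-p)^2}{q_i+p},\qquad
h_i=h(r,q_i),\qquad
v_i=a\phi_i+2a^2\phi_i^2,
$$
$$G=\prod_{i=1}^l\{1+a\phi_i(Z_i)-a\phi_i(U_i)\}.$$
The functions $q_i,\phi_i,v_i$ depend only on $\boldsymbol X_k$ and $Z_1,\dots,Z_{i-1}$. We first prove three inequalities.

First, $w(\vartheta^*)f(z;\vartheta^*)\le S_l(z)$. The chain rule for Kullback–Leibler divergence gives
$$\sum_i\mathrm Eh_i^2\le\sum_i\mathrm E\,\mathrm{KL}(r\|q_i)=\mathrm E\log\frac{f(Z;\vartheta^*)}{S_l(Z)/N_l}\le K'. \tag{5}$$

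Second, let $F=\sum_i\{v_i(U_i)-\log\int e^{v_i}p\}$. For fixed $\boldsymbol X_k$ and $z$ we have $\int e^Ff(u;\theta)\,du=1$. Using the same bound by $S_l$, and integrating over $u$ first, gives $\mathrm E[e^Fw(\vartheta^*)/N_l]\le1$. Hence $\mathrm EF\le K'$. Since $e^{v_i}\le1+v_i+v_i^2$ and $v_i^2\le2a^2\phi_i^2$, it follows that
$$\sum_i\mathrm Ev_i(U_i)\le K'+\sum_i\mathrm E\int(a\phi_i+4a^2\phi_i^2)\,p. \tag{6}$$

Third, the average of $G(u,z)$ over the $2^l$ ways of swapping $u_i$ with $z_i$ equals 1. Indeed, swapping the last pair changes only the last factor, whose average is 1, and we may then proceed backwards. The function $S_{2l}$ is invariant under swaps, so
$$\mathrm E[e^{\ell_X(\vartheta^*)}G\mid\boldsymbol X_k]\le\iint S_{2l}(u,z)G(u,z)\,du\,dz=N_{2l}.$$
As $2l\le n$, we obtain
$$\mu+\mathrm E\log G\le K. \tag{7}$$

It remains to bound $\mathrm E\log G$ from below. We have $|\phi_i|\le1$ and $\int\phi_i(q_i-p)=\int\phi_i^2(q_i+p)=\tau_i$. By the Cauchy–Schwarz inequality,
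$$\Big|\int\phi_i(r-q_i)\Big|\le2h_i\sqrt{\tau_i}+h_i^2\le\tau_i/2+3h_i^2 .$$
Also $r\le2q_i+2(\sqrt r-\sqrt{q_i})^2$. Therefore
$$\int\phi_i(r-p)\ge\tau_i/2-3h_i^2,\qquad\int\phi_i^2(r+2p)\le2\tau_i+2h_i^2 .$$
Since $\log(1+x)\ge x-x^2$ for $|x|\le1/2$,
$$\log G\ge\sum_i\{a\phi_i(Z_i)-2a^2\phi_i(Z_i)^2-v_i(U_i)\}.$$
Take expectations, and use (6) together with the two preceding bounds. This gives
$$\mathrm E\log G\ge\sum_i\mathrm E\,\frac{\tau_i-13h_i^2}{64}-K'\ge\frac l{128}\,\mathrm Eh^2(r,p)-2K'.$$
The last step uses $\tau_i\ge h^2(q_i,p)\ge h^2(r,p)/2-h_i^2$ and (5).

Now (7) yields
$$(1+2k/n)\mu+\frac l{128}\,\mathrm Eh^2(r,p)\le3K.$$
Divide by $1+2k/n\in[2,7/3]$ and use $l\ge n/3$. We get $\mathrm EV=\mu+c_0n\,\mathrm Eh^2(r,p)\le3K/2$. $\square$

The next lemma controls the fit at the points used in fitting. Averaging the fitted density with the true one is a device of Birgé and Massart (1993) and van de Geer (1993). Here we apply it to blocks of observations and expand the resulting product over subsamples.

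**Lemma 2.** *Let $\Delta=\sup(\ell_X+\ell_Y)-\sup\ell_X$. For $0<\delta\le1$,*
$$\Pr(|\Delta|>\delta)\le CmK/(n\delta^2).$$

*Proof.* By Lemma 1, $\sup\ell_X$ is almost surely finite. So $\Delta$ is the limit of its versions for an increasing sequence of finite submodels, and by Fatou's lemma we may assume that $\Theta$ is finite. Let $\vartheta_1$ maximize $\ell_X$ and let $\vartheta_2$ maximize $\ell_X+\ell_Y$, with ties broken by a fixed ordering. Then
$$\ell_Y(\vartheta_1)\le\Delta\le\ell_Y(\vartheta_2).$$
The estimator $\vartheta_1$ is independent of $Y$, and $c_0nh^2(\vartheta_1,\theta)\le V$. Hence (4) and Lemma 1 give the required bound for the left side.

For the right side, consider the $l+m\le n$ observations outside $\boldsymbol X_k$. Divide them into $b=\lfloor l/m\rfloor+1\ge n/(2m)$ blocks of size $m$, one of which is $Y$, and at most one smaller block. Let $L_j$ be the log-likelihood ratio of $\vartheta_2$ to $\theta$ on block $j$, and put
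$$Q=w(\vartheta_2)\prod_j\frac{1+e^{L_j}}2 .$$
Expanding the product shows that $Q$ is the average of $w(\vartheta_2)f(z;\vartheta_2)/f(z;\theta)$ over all subsamples $z$ that are unions of blocks. For a subsample of size $i$, this ratio is at most $S_i(z)/f(z;\theta)$, whose expectation given $\boldsymbol X_k$ is at most $N_i\le N_n$. Thus $\mathrm E[Q/N_n]\le1$, and
$$\mathrm E\log w(\vartheta_2)+\sum_j\mathrm E\{L_j/2+\log\cosh(L_j/2)\}\le K .$$

The estimator $\vartheta_2$ is symmetric in all $n+m$ observations, and the sum of their individual log-likelihood ratios is nonnegative. As in Lemma 1, these ratios are integrable and have a common mean, which is therefore nonnegative. Hence $\mathrm E\log w(\vartheta_2)\ge0$ and $\mathrm EL_j\ge0$. By symmetry among the blocks of size $m$,
$$\mathrm E\log\cosh\{\ell_Y(\vartheta_2)/2\}\le K/b\le2mK/n .$$
Since $\log\cosh(\delta/2)\ge\delta^2/9$ for $\delta\le1$, Markov's inequality completes the proof. $\square$

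**Lemma 3.** *Suppose that $B,M<\infty$. Let $D=\sup(\ell_X+\gamma)-\sup\ell_X$ and $\beta=Bm(1+K+M)/n$. For $0<\delta\le1$,*
$$\Pr(|D|>\delta)\le C\beta/\delta^s+C\sqrt\beta .$$

*Proof.* Both suprema are nonnegative, so both may be restricted to $\mathcal C=\{\vartheta:\ell_X(\vartheta)+\gamma(\vartheta)^+\ge0\}$. Hence $|D|\le\sup_{\mathcal C}|\gamma|$.

Let $A=A(Y)$ be the supremum in the definition of $B$, so that $\mathrm EA=B$. On $\mathcal C$ we have $c_0nh^2\le V+\gamma^+$, and therefore
$$\min\{1,|\gamma|\}^s\le Am(V+\gamma^+)/(c_0n). \tag{8}$$

For each subsample of $k$ data points, take the supremum of its log-likelihood ratio plus $\gamma$. Let $W\ge0$ be the average of these suprema. Then $\mathrm EW=M$ and $(k/n)\ell_X+\gamma\le W$ everywhere. On $\mathcal C$ this gives $(l/n)\gamma^+\le W$, so $\gamma^+\le3W$.

Suppose that $|\gamma(\vartheta)|>\delta$ for some $\vartheta\in\mathcal C$. According as $\gamma(\vartheta)\le1$ or $\gamma(\vartheta)>1$, (8) gives
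$$\frac{Am(V+1)}{c_0n}\ge\delta^s\qquad\text{or}\qquad\frac{Am(V+3W)}{c_0n}\ge1 .$$
The variables $A$ and $V$ are independent, so the first event has probability at most $C\beta/\delta^s$. For the second event, take square roots and apply the Markov and Cauchy–Schwarz inequalities. Its probability is at most $\{Bm(2K+3M)/(c_0n)\}^{1/2}$. $\square$

### A.2 Proof of Theorem 1

If $\varepsilon_n(\theta)=1$, the upper bounds are trivial. The same is true if $m>n/2$, for then $\varepsilon_n(\theta)>2^{-1/3}$. So we may assume that $\varepsilon=\varepsilon_n(\theta)<1$ and $m\le n/2$. Then $K$, $B$ and $M$ are finite; note that $M\le K$ when $B=0$.

(i) By definition, $T_n-T_\theta(Y)=2(D-\Delta)$. Lemmas 2 and 3 with $\delta=\varepsilon$ give $\Pr(|T_n-T_\theta|>4\varepsilon)\le C\varepsilon$.

(ii) Part (i) holds at every parameter value, so
$$d_L(H_{n,\vartheta},H_\vartheta)\le C\varepsilon_n(\vartheta)\quad\text{for all }\vartheta. \tag{9}$$
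Put $\xi=mh^2(\widehat\theta,\theta)$ and $\delta=\xi^{1/3}+(B\xi)^{1/(s+1)}$. Since $\ell_X(\widehat\theta)\ge-1$, Lemma 1 gives $\mathrm E\xi\le Cm(1+K)/n$. By Jensen's inequality, $\mathrm E\delta\le C\varepsilon$.

Condition on the data, and suppose that $0<\delta<1$. Couple $Y^*\sim f(\cdot;\widehat\theta)$ with $Y$ so that they differ with probability at most $\sqrt\xi\le\delta$. By (4), $|\ell_Y(\widehat\theta)|>\delta$ has probability at most $7\delta$. By the definition of $B$, $|\gamma(\widehat\theta)|>\delta$ has probability at most $B\xi/\delta^s\le\delta$. Outside these three events,
$$|T_{\widehat\theta}(Y^*)-T_\theta(Y)|=2|\gamma(\widehat\theta)-\ell_Y(\widehat\theta)|\le4\delta .$$
Thus $d_L(H_{\widehat\theta},H_\theta)\le9\delta$, and this also holds when $\delta=0$ or $\delta\ge1$. Together with (9), it gives
$$\mathrm E\,\eta\le C\bar\varepsilon_n,\qquad\text{where }\eta=d_L(H_{n,\widehat\theta},H_\theta). \tag{10}$$
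The first claim follows from (9), (10) and the triangle inequality. The second follows in the same way, because $\sup|H-H_\theta|\le(1+L)d_L(H,H_\theta)$ for every distribution function $H$.

(iii) Let $\widetilde H$ be the clipped function. Its continuity implies that $H_\theta(\lambda_\theta)=1-\alpha$, which gives the first inequality.

For every $\eta'>\eta$, the definition of $\lambda^*$ gives
$$H_\theta(\lambda^*+\eta')\ge1-\alpha-\eta',\qquad H_\theta(\lambda^*-2\eta')\le1-\alpha+\eta'.$$
Clipping preserves both inequalities. Hence, for $|t-\lambda^*|\le4\varepsilon$,
$$|H_\theta(t)-(1-\alpha)|\le\frac{|\widetilde H(t)-(1-\alpha)|}\rho\le\frac{\eta+L(4\varepsilon+2\eta)}\rho . \tag{11}$$
If $Y\in\mathcal P_n\triangle\mathcal O_\theta$ and $|T_n-T_\theta|\le4\varepsilon$, then $T_\theta(Y)$ lies in $(\lambda_\theta,\lambda^*+4\varepsilon]$ or in $(\lambda^*-4\varepsilon,\lambda_\theta]$. Given the data, each interval has probability at most the right side of (11). Take expectations, and apply (10) and part (i). $\square$

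### A.3 Proof of Corollary 1

It suffices to bound $B$, $K_n$ and $M_n$ for the class of all upper semicontinuous log-concave densities. Write $\|\cdot\|$ for the supremum norm.

*The constant $B$.* For a density $f$ in the class, let $v(u)$ be the length of $\{f\ge e^{-u}\|f\|\}$. This function is nonnegative, nondecreasing and concave on $[0,\infty)$, and $\|f\|\int_0^\infty e^{-u}v(u)\,du=1$.

For $0<t\le1$, the bound $v(u)\le v(t/2)(1+2u/t)$ gives $\|f\|v(t/2)\ge t/3$. So the set $E=\{f\ge e^{-t/2}\|f\|\}$ has probability at least $t/5$ under $f$. If another density satisfies $\|f'\|\le e^{-t}\|f\|$, then $f'\le e^{-t/2}f$ on $E$. Hence
$$h^2(f,f')\ge(t/5)(1-e^{-t/4})^2\ge ct^3 .$$
This proves that $B\le C$ for $s=3$.

The same description shows that $\log\{\|f\|/f(Y)\}$ has density $\|f\|e^{-u}v'(u)$ on $(0,\infty)$. This density is nonincreasing, so it is at most $1/u$. The atom at zero is the probability of the set of modes. This proves the last assertion of the corollary.

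*The quantities $K_n$ and $M_n$.* We use the following result of Kim and Samworth (2016; Corollary 6(a) and Theorem 8(i) of the arXiv version). For some $\eta\in(0,1)$, let $\mathcal F_0$ consist of the densities in the class with mean in $[-1,1]$ and variance in $[1-\eta,1+\eta]$. Then $\mathcal F_0$ has envelope $Ce^{-c|x|}$, and for every $t>0$ it is covered by $\exp(Ct^{-1/2})$ brackets of Hellinger size $t$.

The upper function of such a bracket has integral at most $(1+t)^2$. So (2), with $t=n^{-2/3}$, shows that $\mathcal F_0$ has regret at most $Cn^{1/3}$ for samples of size at most $2n$.

Put $b=\sqrt{1+\eta}$. The classes $\mathcal F_{ij}=\{b^jf(b^jx-i):f\in\mathcal F_0\}$, for $i,j\in\mathbb Z$, cover the whole class, and each has the same regret as $\mathcal F_0$. By affine invariance, we may assume that the true density $p$ has mean 0 and variance 1. We may also assume that $n\ge3$, so that $k\ge2$.

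In the definitions of $K_n$ and $M_n$, bound the supremum by a sum over the classes $\mathcal F_{ij}$. Use the envelope for $f(X_1)$, $f(X_2)$ and $\|f\|$. Then apply Jensen's inequality given $X_1,X_2$, and use the regret bound for the other coordinates. This gives
$$K_n\le Cn^{1/3}+\mathrm E\log\frac{\Sigma_2}{p(X_1)p(X_2)},\qquad
M_n\le Cn^{1/3}+\mathrm E\log\frac{\Sigma_3}{\|p\|\,p(X_1)p(X_2)},$$
where, for $\nu=2,3$,
$$
\Sigma_\nu=\sum_{i,j}b^{\nu j}e^{-c|b^jX_1-i|-c|b^jX_2-i|}
\le C\sum_jb^{\nu j}e^{-cb^j|X_1-X_2|/2}\le\frac C{|X_1-X_2|^\nu}.
$$
The envelope gives $\|p\|\le C$, so $-\mathrm E\log|X_1-X_2|\le C$. Unit variance gives $\|p\|\ge12^{-1/2}$ and $-\mathrm E\log p(X_1)\le\frac12\log(2\pi e)$. Hence $K_n,M_n\le Cn^{1/3}$, and (3) gives $\varepsilon_n\le C(n^{-2/9}+n^{-1/6})$. $\square$

### A.4 Proof of Theorem 2

Theorem 1 and (1) show that (a) implies (c), and (c) contains (b). By subadditivity, $\kappa=\lim\kappa_n/n$ exists. Assume that $\kappa>0$. We find a density $p$ at which (b) fails, using the de Finetti method of mean-field statistical mechanics (Messer and Spohn 1982).

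Normalize the envelope of the model to a probability measure $\mu$, and use it as the dominating measure. All densities are then bounded by $b=e^{\kappa_1}$. Put $\mathcal L_n(x)=\sup_\theta f(x;\theta)$ for $x\in\mathcal X^n$. For $j\le n$,
$$\frac1n\log\mathcal L_n(x)\le\binom nj^{-1}\sum_{|I|=j}\frac1j\log\mathcal L_j(x_I). \tag{12}$$

Let $Q_n$ have density $e^{-\kappa_n}\mathcal L_n$ with respect to $\mu^n$. It is exchangeable. Its $j$-dimensional marginal $Q_n^{(j)}$ has density at most $b^je^{\kappa_{n-j}-\kappa_n}\le b^j$. Along a subsequence, these densities converge in the weak-star topology of $L^\infty(\mu^j)$ for every $j$. The limits $Q^{(j)}$ are consistent and exchangeable. By de Finetti's theorem, $Q^{(j)}=\mathrm E\,P^j$ for a random probability measure $P$.

We have $\kappa_n=\int\log\mathcal L_n\,dQ_n-\mathrm{KL}(Q_n\|\mu^n)$. Apply (12), and the superadditivity bound $\mathrm{KL}(Q_n\|\mu^n)\ge\lfloor n/i\rfloor\mathrm{KL}(Q_n^{(i)}\|\mu^i)$. The function $\log\mathcal L_j$ is bounded above and divergence is lower semicontinuous, so we may pass to the limit. For all $i$ and $j$,
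$$\kappa\le\frac1j\int\log\mathcal L_j\,dQ^{(j)}-\frac1i\mathrm{KL}(Q^{(i)}\|\mu^i).$$

By the chain rule, $\mathrm{KL}(Q^{(i)}\|\mu^i)=\sum_{t=0}^{i-1}\mathrm E\,\mathrm{KL}(P_t\|\mu)$, where $P_t$ is the predictive law given $t$ coordinates. Almost surely $P_t\to P$ weakly, for a Polish topology generating the $\sigma$-field. Lower semicontinuity and Fatou's lemma give
$$\mathrm E\,\mathrm{KL}(P\|\mu)\le\liminf_i\frac1i\mathrm{KL}(Q^{(i)}\|\mu^i)\le\log b.$$
Therefore $\kappa\le\mathrm E\,\Gamma_j(P)$ for every $j$, where
$$\Gamma_j(P)=\frac1j\int\log\mathcal L_j\,dP^j-\mathrm{KL}(P\|\mu)\le\log b .$$
By (12), $\Gamma_j$ is nonincreasing in $j$. Monotone convergence gives $\mathrm E\inf_j\Gamma_j(P)\ge\kappa$. So some realization of $P$ has a density $p$ and satisfies $\Gamma_j(P)\ge\kappa$ for every $j$.

Now sample from $p$ in the model $\mathcal F_p$. Let $Z_j$ be the maximal log-likelihood ratio against $p$ for $j$ observations. Then
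$$\mathrm EZ_j\ge j\kappa,\qquad0\le Z_j\le\sum_{i\le j}\log\frac{g(X_i)}{p(X_i)} .$$
The sum is integrable, because $\mathrm E\log\{g(X_1)/p(X_1)\}\le\log\int g<\infty$. With $Y=X_{n+1}$ we have $T_n=T_p(Y)-2(Z_{n+1}-Z_n)$. Since $\mathrm EZ_j\ge j\kappa$ for all $j$, it follows that
$$\liminf_n\mathrm ET_n\le\mathrm ET_p(Y)-2\kappa .$$
But $T_n\ge0$, so (b) and Fatou's lemma would give $\liminf_n\mathrm ET_n\ge\mathrm ET_p(Y)$. Hence (b) fails. $\square$

### A.5 Proof of Theorem 3

The construction uses the hypercube method of Assouad (1983). It is enough to treat small $\delta$. All $o(\cdot)$ terms refer to $\delta\to0$ and are uniform in $d$, $n$ and $\theta\in\Theta_0$. Since $\delta\ge n^{-1/3}$, terms that are exponentially small in $n$ are $o(\delta)$.

*The model.* An observation is $x=(u,j,\sigma)\in[0,1]\times\{1,\dots,d\}\times\{-1,1\}$, and the dominating measure is the uniform law. Put $q=1-\alpha$ and $I=(q,q+\delta/2]$. For $\theta\in\Theta_0=\{0,1\}^d$, let
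$$f(x;\theta)=1+\delta\,\theta_j\,\sigma\,\mathrm I(u\in I),$$
and write $|\theta|$ for the fraction of ones in $\theta$. Add the two densities $2e^u\,\mathrm I(\sigma=\pm1)/(e-1)$, whose only purpose is to fix the envelope.

Then $K_n\le\log(2^d+2)\le d+1$, and $g(y)=2e^u/(e-1)$ for small $\delta$. We work on the scale $R=T/2-\log\{2/(e-1)\}$, so that $R_\theta(y)=u-\log f(y;\theta)$. For $\theta\in\Theta_0$ this variable has density at most 2. Hence $H_\theta$ is 1-Lipschitz.

*The ML estimator.* The two added densities have zero likelihood unless all signs in the data agree. That event has probability $o(\delta)$, and we absorb it into the error terms. On $\Theta_0$ the log-likelihood is $\sum_j\theta_j\ell_j$, where
$$\ell_j=\sum_{i=1}^n\mathrm I(j_i=j,\ u_i\in I)\log(1+\delta\sigma_i).$$
Thus $\widehat\theta_j=\mathrm I(\ell_j>0)$.

The law of $\ell_j$ depends only on $\theta_j$. Its summands are $O(\delta)$, and $n\delta^3/d=1$. By the Lindeberg theorem, $\ell_j$ is asymptotically normal with variance $1/2$. Its limiting mean is $-1/4$ if $\theta_j=0$ and $1/4$ if $\theta_j=1$. With $a=\Phi(-1/\sqrt8)\in(0,1/2)$, we get
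$$\Pr\nolimits_\theta(\widehat\theta_j\ne\theta_j)=a+o(1),\qquad\Pr\nolimits_\theta(|\ell_j|\le2\delta)=o(1). \tag{13}$$

*The law of the statistic.* Adding $y=(u,j,\sigma)$ to the sample can change the ML estimator only if $u\in I$ and $|\ell_j|\le2\delta$. By (13), $R_n=R_{\widehat\theta}(Y)$ except on an event of probability $o(\delta)$.

Let $t\in[q-\delta/3,q]$. For small $\delta$, the inequality $R_\vartheta(y)\le t$ holds exactly when $u\le t$, or when $u\in I$, $\sigma=1$ and $\vartheta_j=1$. Consequently
$$\Pr\nolimits_\theta(R_n\le t\mid\boldsymbol X_n)=t+\frac\delta4|\widehat\theta|+r_n(t),\qquad\mathrm E_\theta\sup_t|r_n(t)|=o(\delta), \tag{14}$$
where the supremum is over this interval. Taking expectations gives, uniformly on the interval,
$$\Pr\nolimits_\theta(R_n\le t)=t+\frac\delta4\{a+(1-2a)|\theta|\}+o(\delta). \tag{15}$$
The expression in braces lies in $[a,1-a]$. So the bootstrap quantile falls inside the interval, and on this scale it equals
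$$q-\frac\delta4\{a+(1-2a)|\widehat\theta|\}+o(\delta).$$

*Proof of (i).* Take $\theta=0$, for which $\mathrm E|\widehat\theta|=a+o(1)$. Substituting the bootstrap quantile into (14) gives
$$\Pr\nolimits_0(Y\in\mathcal P_n)=1-\alpha-\frac\delta4\,a(1-2a)+o(\delta).$$

Next let $\eta=d_L(H_{n,\widehat\theta},H_{n,0})$. If $\eta<\delta/3$, compare (15) for $\widehat\theta$ at $t=q-\delta/3$ with (15) for $0$ at $t+\eta$. This gives
$$2\eta\ge\frac\delta4(1-2a)|\widehat\theta|-o(\delta).$$
The same inequality is trivial if $\eta\ge\delta/3$. Taking expectations gives $\mathrm E\eta\ge c\delta$.

Finally, with probability $a\delta/2+o(\delta)$, the predictand has $u\in I$ and $\ell_j>2\delta$. On that event $|T_n-T_0(Y)|=2|\log(1+\delta\sigma)|\ge\delta$. This completes the proof of (i).

This last step extends to general $m$. Take $\delta=(md/n)^{1/3}$ and give $I$ the length $\delta/(2m)$, which leaves (13) unchanged. With probability $a\delta/2+o(\delta)$, exactly one future observation has $u\in I$, and its index satisfies $\ell_j>2\delta$. The function $g$ cancels in $T_n-T_0(Y)$, so again $|T_n-T_0(Y)|\ge\delta$.

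*Proof of (ii).* For $\theta\in\Theta_0$, the oracle threshold on the scale $R$ is $q-(\delta/4)(1+\delta)|\theta|$, which lies in $[q-\delta/3,q]$. Let $E_j=I\times\{j\}\times\{1\}$, a set of uniform measure $\delta/(4d)$. The oracle contains $E_j$ if $\theta_j=1$ and is disjoint from it otherwise.

Let $v_j(\boldsymbol X_n)$ be the fraction of $E_j$ that $\mathcal P$ covers. Since $f(\cdot;\theta)\ge1$ on $E_j$,
$$\Pr\nolimits_\theta(Y\in\mathcal P\triangle\mathcal O_\theta)\ge\frac\delta{4d}\sum_j\mathrm E_\theta|v_j-\theta_j| .$$
Average over the uniform prior on $\Theta_0$. The posterior log-odds that $\theta_j=1$ equal $\ell_j$, so the Bayes rule for absolute loss is $\mathrm I(\ell_j>0)$. By (13), its risk is $a+o(1)$. The maximum risk is therefore at least $a\delta/4+o(\delta)$. $\square$
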